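# One bad apple spoils the barrel: The influence of a faulty node in convex Huber network localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Huber loss caps the force that a wrong range exerts on a position estimate, so one expects a single faulty sensor to cause a small, local error. We show that in the plane the convex Huber underestimator of Soares and Gomes behaves otherwise. Take a random geometric network of $n$ sensors surrounded by anchors, with unit radio range and mean degree of order $\lambda\ge C\log n$. Let all ranges be exact except those of one node. For Huber radius $R\le1$, we prove matching upper and lower bounds of order $\min\{1,R(\log n)^{3/2}/\lambda\}$ on the worst-case error of the honest sensors. When the faulty node reports short ranges, at least $n^\theta$ sensors suffer an error of this order, for every fixed $\theta<1$. Thus connectivity takes about $\log n$ neighbors, but bounded influence takes $(\log n)^{3/2}$. For small $R$, the nonconvex Huber estimator is more accurate by a factor of order at least $\log n$. Finally, adding an $L_1$ term with weight of order $R/\lambda$ to the convex cost gives exact recovery, and no smaller order does.

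**Index Terms.** Network localization, Huber function, convex relaxations, bounded influence, random geometric graphs, equilibrium stress.

## I. Introduction

A robust localization method should keep a malfunctioning node from harming the rest of the network. Soares and Gomes [1] pursue this goal with a convex underestimator of a Huber cost. One of their tests uses ten sensors, of which one reports a tenth of its true distances. We ask what happens to this test as the network grows: how large is the error caused by one bad apple, and how far does it travel? We determine its order of magnitude and show that it stays at that order over polynomially many hops.

### A. The problem

The radio range is one, the surveyed area is the disc $B(0,D)\subset\mathbb R^2$, and $L=\log D$. The true positions $x_i$ form a Poisson process of intensity $\lambda$. The $n$ points inside the disc are *honest sensors*, and the points outside are anchors.

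Two points are linked, written $i\sim j$, if they are within distance one and are not both anchors. These *honest links* form the set $\mathcal E$. They carry exact ranges $d_{ij}=\|x_i-x_j\|$.

One more sensor, the *bad apple*, has index $0$ and sits at the origin. It is linked to the set $N_0$ of points within distance one, and its ranges $d_{0j}\ge0$ are arbitrary. We call them *short* if $d_{0j}\le1/10$ for all $j\in N_0$, as in the test above.

A *configuration* $y$ assigns a position to every node, with $y_i=x_i$ at the anchors. We write
$$v_i=y_i-x_i,\qquad U=\max_{i\ne0}\|v_i\|.$$
The error of the bad apple itself is not counted.

### B. Related work

The cost studied here appears in Yousefi *et al.* [3] and in Soares and Gomes [1], [2]. It combines the disk relaxation [4] with the Huber loss [5]. The analysis in [1], [2] covers convergence of algorithms and gaps between optimal values, while accuracy under outliers is assessed by simulation. Our question is a network version of Hampel's question of bounded influence [6].

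Tseng [7] analyzes a closely related second-order cone relaxation. Javanmard and Montanari [8] bound the error of a semidefinite relaxation on random geometric graphs under bounded noise. Ekambaram *et al.* [9] give a graph condition for exactness of a semidefinite relaxation with corrupted ranges. We know of no earlier bound, in terms of network size and degree, on the influence of one node on the convex Huber estimate.

The closest work is in mechanics, because a link of the relaxed cost acts as a cable [10]. Ronceray *et al.* [12] show by force balance and simulation that rope-like media transmit contractile stress unusually far. Rosakis *et al.* [11] solve a planar continuum model of a contracting inclusion. With no stiffness in compression, their radial displacements are affine in the logarithm of the distance. This would suggest an error of order $RL/\lambda$, which is $O(R)$ at the connectivity scale. We find an extra factor $\sqrt L$, and it changes that conclusion.

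Our upper bound uses the classical link between convex functions, power diagrams and positive stresses [13], [14]. We smooth the diagram by projecting onto the simplex, as in sparsemax [15]. We then integrate over a gradient image, as in Aleksandrov's maximum principle [16].

### C. Contributions

1. In every planar network of bounded density, the Huber and quadratic underestimators have the same minimizers once the bad apple is far enough from the anchors (Section II).
2. We bound position errors by link elongations alone, in random networks with degree down to a constant multiple of $\log n$ (Section III).
3. We find the exact order of the influence of a bad apple, and show that it reaches $n^\theta$ sensors for every fixed $\theta<1$ (Section IV-A).
4. We show that convexification costs at least a logarithmic factor (Section IV-B).
5. We find the order of the smallest $L_1$ term that removes the error (Section IV-C).

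Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $D$, $\lambda$, $R$ or the ranges. We take $D$ sufficiently large.

## II. Discrepancy measure and convex underestimator

The Huber loss $h_R(t)$ equals $t^2$ for $|t|\le R$ and $2R|t|-R^2$ otherwise. Put $H(t)=\frac12h_R(t_+)$. The nonconvex cost and the underestimator of [1] are
$$g_R(y)=\sum H\big(\big|\,\|y_i-y_j\|-d_{ij}\big|\big),\qquad f_R(y)=\sum H\big(\|y_i-y_j\|-d_{ij}\big).\tag{1}$$
Both sums run over all links, including those of the bad apple. Replacing $H(t)$ by $t_+^2/2$ in $f_R$ gives the quadratic underestimator $f_Q$.

The function $H$ is convex, with $H'(t)=\min\{t_+,R\}$. For $t\ge0$, $a\in[0,1]$ and $\omega\in[0,R]$,
$$a^2H(t)\le H(at)\le aH(t),\qquad \tfrac12tH'(t)\le H(t)\le tH'(t),\qquad \omega t\le H(t)+\tfrac12\omega^2.\tag{2}$$

For an honest link, define the direction $u_{ij}=(x_i-x_j)/d_{ij}$ and the *stretch* $s_{ij}=(\|y_i-y_j\|-d_{ij})_+$. Then
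$$u_{ij}\cdot(v_i-v_j)\le s_{ij}.\tag{3}$$

The underestimator does not charge for shortening a link. In the plane, this makes it cheap to pull a large region toward the bad apple.

**Proposition 1.** *Consider any finite planar network with links of length at most one, exact honest ranges, a bad apple at the origin, and no anchor in $B(0,D)$. Suppose that at most $K$ links meet any unit disc. Then*
$$\min f_R\le\min f_Q\le CK/L.$$
*If $L>2CK/R^2$, then $f_R$ and $f_Q$ have the same minimizers.*

The proof is in Appendix A. In this regime no residual reaches the linear branch of the loss, so no outlier is down-weighted.

## III. Stiffness of the relaxed network

We now return to the random network.

**Assumption 2.** *The parameters satisfy $0<R\le1$ and $C_0L\le\lambda\le D$, where $C_0$ is a sufficiently large constant.*

"With high probability" means with probability tending to one as $D\to\infty$. By Chernoff's bound and a union bound, with high probability $\lambda D^2\le n\le4\lambda D^2$, and every disc of radius $1/100$ centered in $B(0,2D)$ holds between $c\lambda$ and $C\lambda$ points. We use these facts freely. In particular, $\log n$ is of order $L$. Define
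$$\Gamma=\lambda^2L^{-3/2},\qquad w=\min\{1,\lambda R/\Gamma\}=\min\{1,RL^{3/2}/\lambda\}.$$

The quantity $\Gamma$ is the stiffness of the network, for the following informal reason. Move each node toward the origin by an amount that falls from one to zero linearly in the logarithm of its distance $\rho$. A link at angle $\gamma$ to the radial direction has strain about $(L^{-1}-\sin^2\gamma)/\rho$. Only a fraction $L^{-1/2}$ of the links is stretched, so the cost is about $\lambda^2L^{-1/2}\int_1^D(\rho L)^{-2}\rho\,d\rho=\Gamma$.

The next result is the rigorous converse to this calculation.

**Proposition 3.** *Fix $\epsilon>0$, and let Assumption 2 hold with $C_0$ large in terms of $\epsilon$. With high probability, for every honest sensor $o$ and unit vector $a$, there are weights $\omega_{ij}\ge0$ on $\mathcal E$ with*
$$\max\omega_{ij}\le C/\lambda^{2},\qquad\sum_{\mathcal E}\omega_{ij}^2\le C/\Gamma,\tag{4}$$
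*such that every configuration satisfies*
$$a\cdot v_o\le\epsilon U+\frac C\lambda\sum_{j\sim o}s_{oj}+\sum_{\mathcal E}\omega_{ij}s_{ij}.\tag{5}$$
*Here $C$ depends only on $\epsilon$.*

The proof is in Appendix B. The main difficulty is that, when $\lambda$ is of order $L$, a node has only about $\sqrt L$ nearly radial links, and some nodes have none. We route the stress around such places by correcting a convex potential.

## IV. Error analysis

Let Assumption 2 hold. Each theorem below holds with high probability, simultaneously for all $R$, all admissible ranges of the bad apple, and all global minimizers. The proofs are in Appendix C.

### A. Convex underestimator

**Theorem 4 (Influence of one bad apple).**

1. *Every minimizer of $f_R$ satisfies $U\le Cw$.*
2. *Fix $\theta\in(0,1)$. There is $c_\theta>0$ such that, if the ranges of the bad apple are short, every minimizer of $f_R$ has at least $n^\theta$ honest sensors with*
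$$\|x_i\|\ge D^\theta\qquad\text{and}\qquad\|v_i\|\ge c_\theta w.$$

When $\lambda$ is of order $\log n$, the worst-case error is of order $\min\{1,R\sqrt{\log n}\}$. For any fixed $R$, it eventually reaches a constant fraction of the radio range. A bound $U=O(R)$, uniform in $R$ and in the network size, holds exactly when $\lambda$ is at least of order $(\log n)^{3/2}$.

### B. Nonconvex cost

**Theorem 5.** *If $w$ is below a sufficiently small constant, every global minimizer of $g_R$ satisfies $U\le CR\sqrt L/\lambda$.*

In this range, convexification multiplies the worst-case error by at least $c\log n$.

### C. A corrected cost

For $\tau\ge0$, put $H_\tau(t)=H(t)+\tau t_+$. Let $f_{R,\tau}$ be $f_R$ with $H_\tau$ in place of $H$. This cost is still convex and is still a sum over links.

**Theorem 6.** *If $\tau\ge CR/\lambda$, every minimizer of $f_{R,\tau}$ has $U=0$. If $\tau\le cR/\lambda$ and the ranges of the bad apple are short, no minimizer has $U=0$.*

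## V. Discussion and conclusions

The Huber loss limits the total force of a bad apple to order $\lambda R$. The resulting error also depends on the stiffness of the network, which after convexification is only $\lambda^2(\log n)^{-3/2}$. The error is the ratio of the two, until it saturates at the scale of the radio range. Since it is shared by polynomially many sensors, discarding the estimates near the faulty node does not remove it. A kink at the origin of the loss, of order $1/\lambda$ times its largest slope, does.

These results are asymptotic and assume exact honest ranges, so they do not conflict with the small noisy experiments of [1]. Noise puts honest links under tension, which may shorten the reach of a bad apple. We have not determined that crossover, the sharp constants, or the behavior in three dimensions.

## Appendix A. Proof of Proposition 1

We first define a radial field that is used again in Appendix C. Fix $\theta\in(0,1)$ and put $\theta_k=\theta+k(1-\theta)/5$. Constants here may depend on $\theta$. Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\theta_3]$ and to $0$ on $[\theta_4,\infty)$. Set
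$$\alpha(r)=\zeta(L^{-1}\log r)^2,\qquad\Phi(z)=\alpha(\|z\|)\,z/\|z\|,\qquad\Phi(0)=0.$$
For $r=\|z\|\ge1$, the first and second derivatives of $\Phi$ are $O(1/r)$ and $O(1/r^2)$. A unit vector $u$ at angle $\gamma$ to $z$ satisfies
$$u^\top\nabla\Phi(z)u\ge\frac{\alpha(r)}r\sin^2\gamma-|\alpha'(r)|.\tag{6}$$

Label each honest link so that $\|x_i\|\le\|x_j\|$. Put $\rho=\|x_i\|$, and let $\sigma$ be the absolute sine of the angle between $u_{ij}$ and $x_i$. Define
$$q_{ij}=\frac1{\rho L(1+L\sigma^2)}\quad\text{if }1\le\rho\le D,$$
and $q_{ij}=0$ otherwise. We have $|\alpha'(\rho)|\le C\sqrt{\alpha(\rho)}/(\rho L)$. Maximizing over $\sqrt\alpha\in[0,1]$ gives, for $1\le\rho\le D$,
$$|\alpha'(\rho)|-\frac{\alpha(\rho)\sigma^2}{2\rho}\le\frac C\rho\min\Big\{\frac1L,\frac1{L^2\sigma^2}\Big\}\le Cq_{ij}.\tag{7}$$

Now take $\theta=1/2$. Put the bad apple and all nodes of the closed unit disc at the origin, and set $y_i=x_i-\Phi(x_i)$ elsewhere. Anchors do not move, and the links of the bad apple cost nothing.

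On $B(0,D^{\theta_3})$ this map is the identity minus the projection onto the unit disc. That map is nonexpansive, so no link there is stretched. For any other link that moves, let $h=\Phi(x_i)-\Phi(x_j)$. By (6), (7) and Taylor's formula,
$$\|y_i-y_j\|-d_{ij}\le-u_{ij}\cdot h+\frac{\|h\|^2}{2d_{ij}}\le Cq_{ij}+C\rho^{-2}\le Cq_{ij}.$$
The last step uses $\rho\ge D^{\theta_3}-1\ge2L^2$. Therefore
$$\min f_R\le\min f_Q\le C\sum_{\mathcal E}q_{ij}^2.\tag{8}$$

Since $q_{ij}\le1/(\rho L)$, the sum is at most $CKL^{-2}\int_1^Dd\rho/\rho=CK/L$. Finally, wherever either cost is below $R^2/2$, all residuals are below $R$ and the two costs agree. This proves the claim about minimizers. ∎

## Appendix B. Proof of Proposition 3

### A. Sparse places in the network

Let $\mathcal D$ be the surveyed disc enlarged to radius $D+1$. A *cell* is a square of a fixed unit grid that meets $\mathcal D$.

Fix $\delta\in(0,1/2)$. A *box of width* $b\in(0,1]$ is a rectangle, in any orientation, with half-sides $\delta$ and $\delta b$. It is *sparse* if it holds fewer than $\delta^2b\lambda/4$ points. For real $k\ge1$, a cell is *$k$-poor* if it contains the center of a sparse box of width at least $k^{-1/2}$. A $k$-poor cell is also $k'$-poor for $k'\ge k$.

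**Lemma 7.** *Fix $\delta$ and $k_0$. If $C_0$ is large enough, then with high probability:*

1. *no cell is $k_0$-poor;*
2. *for every integer $1\le k\le4L$, no disc of radius $k^6$ contains the centers of more than $k$ cells that are $k$-poor.*

*Proof.* Take a box of width $b\ge k^{-1/2}$ centered in a given cell. Round $b$ down to a power of two and halve both sides. Then round the center and orientation to precision $c\delta k^{-1/2}$. The result lies inside the box, has area at least $\delta^2b/2$, and belongs to a fixed family of $Ck^2$ rectangles.

If the box is sparse, this rectangle holds less than half its mean number of points. So a cell is $k$-poor with probability at most $Ck^2e^{-c\lambda/\sqrt k}$. A union bound gives the first claim.

Cells whose indices agree modulo three are poor independently. If the second claim fails for $k$, then $\lceil k/9\rceil$ poor cells of one residue class lie within $2k^6$ of some cell center. This has probability at most
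$$CD^2\big(Ck^{14}e^{-c\lambda/\sqrt k}\big)^{\lceil k/9\rceil}\le CD^2e^{-c\lambda\sqrt k/18},$$
because $\lambda/\sqrt k\ge\sqrt L/2$ dominates $\log k$. Sum over $k$. ∎

### B. A convex potential

Choose $\kappa\le1/100$ with $20\sqrt\kappa\le\epsilon$. Constants may now depend on $\kappa$. Translate coordinates so that $x_o=a/2$. Then $\mathcal D\subset B(0,2D+2)$, and we work on $B(0,3D)$. Write
$$\langle x\rangle=1+\|x\|,\qquad\ell(x)=\min\{L,\langle x\rangle^{1/10}\},$$
and use the same notation for scalars.

Let $G'(0)=1$ and $G''(r)=\kappa/(\langle r\rangle\ell(r))$. Then $1\le G'\le1+12\kappa$ on $[0,4D]$. Define
$$\psi_0(x)=G(r),\qquad r=\sqrt{\kappa^2+\|x\|^2}.$$
Its tangential and radial Hessian eigenvalues are $G'/r$ and $G'\kappa^2/r^3+G''\|x\|^2/r^2$. They are of order $1/\langle x\rangle$ and $1/(\langle x\rangle\ell(x))$, respectively.

We make the Hessian isotropic near sparse places. *Flag* a cell center $p$ if its cell is $2\ell(p)$-poor, and put $M_p=\ell(p)^6\le\langle p\rangle^{3/5}$. By Lemma 7, a flagged center has $\ell(p)>k_0/2$.

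Take $k_0$ large. If $p$ is flagged and $\|x-p\|\le3M_p$, then $\langle x\rangle/\langle p\rangle\in[1/2,2]$. Hence $\ell(x)/\ell(p)\in[2^{-1/10},2^{1/10}]$. Lemma 7 with $k=\lceil3\ell(x)\rceil$ gives
$$\#\{p\text{ flagged}:\|x-p\|\le3M_p\}\le4\ell(x).\tag{9}$$

Let $\zeta_0$ be a smooth cutoff, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With sums over flagged centers, define
$$\psi(x)=\psi_0(x)+\sum_p\frac{(1+\|x-p\|^2)^{3/4}}{\langle p\rangle}\,\zeta_0\Big(\frac{\|x-p\|}{M_p}\Big),$$
$$\mu(x)=\frac1{\ell(x)}+\sum_{p:\,\|x-p\|\le M_p}\langle x-p\rangle^{-1/2},\qquad m(x)=\frac{\mu(x)}{\langle x\rangle},\qquad b(x)=\min\{1,\sqrt{\mu(x)}\}.$$

Where $\|x-p\|\le M_p$, both Hessian eigenvalues of the $p$th summand are positive and of order $\langle x\rangle^{-1}\langle x-p\rangle^{-1/2}$. In the cutoff zone its Hessian is $O(\langle x\rangle^{-1}\ell^{-3})$. Its gradient is everywhere $O(\ell^3/\langle x\rangle)=O(\ell^{-7})$.

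By (9), the cutoff zones contribute $O(\langle x\rangle^{-1}\ell^{-2})$ to the Hessian, and all summands together contribute $O(\ell^{-6})$ to the gradient. These terms occur only where $\ell\ge k_0/3$. So we can fix $k_0$, depending only on $\kappa$, such that $\psi=\psi_0$ on $B(0,4)$, $\|\nabla\psi\|\le1+13\kappa$, and
$$c\,m(x)\|h\|^2\le h^\top\nabla^2\psi(x)h\le C\Big(m(x)\|h\|^2+\frac{\|h^\perp\|^2}{\langle x\rangle}\Big).\tag{10}$$
Here $h^\perp$ is the component of $h$ orthogonal to $x$.

By (9), $1/\ell\le\mu\le5\ell$. Also, $\mu$, $m$ and $b$ change by bounded factors over distances up to two, since the terms that enter or leave the sum total $O(\ell^{-2})$.

Let $\Delta(x,z)=\psi(x)-\psi(z)-\nabla\psi(z)\cdot(x-z)$. Let $P_z$ be the rectangle centered at zero with half-sides $1$ along $z$ and $b(z)$ across it. For $z\in B(0,3D-2)$, (10) gives
$$\Delta(x,z)\ge c_1m(z)\quad\text{if }\|x-z\|\ge\kappa,\tag{11}$$
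$$\Delta(z+h,z)\le C_1t^2m(z)\quad\text{if }h\in tP_z,\ 0<t\le1.\tag{12}$$
To see (12) when $\|z\|\ge4$, note that at each point $x$ of the segment from $z$ to $z+h$ we have $\|h^\perp\|=|\det(z,h)|/\|x\|\le2tb(z)$, and that $b^2\le\mu$. When $\|z\|<4$, use $m(z)\ge c$.

The constants $c_1$ and $C_1$ do not depend on $\delta$. We now fix $\delta$ so that $C_1\delta^2\le c_1/4$.

For $z\in\mathcal D$, *the box $z+\delta P_z$ is not sparse*. Indeed, let $p$ be the center of the cell of $z$. If $p$ is not flagged, use $b(z)\ge\ell(z)^{-1/2}\ge(2\ell(p))^{-1/2}$. If $p$ is flagged, then $\mu(z)\ge1/2$, so $b(z)\ge k_0^{-1/2}$ and the first part of Lemma 7 applies.

### C. The weights

Consider the Poisson points within distance one of $\mathcal D$. Write $m_i=m(x_i)$ and $b_i=b(x_i)$, and put $\nu_i=C_2/(\lambda m_ib_i)$ for a large constant $C_2$. For $\xi\in\mathbb R^2$ define
$$e_i(\xi)=\nu_i\big(\xi\cdot x_i-\psi(x_i)-\vartheta(\xi)\big)_+,$$
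where $\vartheta(\xi)$ is the unique number making $\sum_ie_i=1$. This is a weighted projection onto the simplex, so the $e_i$ are continuous and piecewise affine. Set
$$S(\xi)=\{i:e_i(\xi)>0\},\qquad W=\sum_{i\in S}\nu_i,\qquad V=\sum_ie_iv_i,\qquad\Omega=\nabla\psi(\mathcal D).$$
By (10), $\nabla\psi$ is a diffeomorphism onto its image.

Let $\xi=\nabla\psi(z)$ with $z\in\mathcal D$. Then $e_i=\nu_i(\beta-\Delta(x_i,z))_+$ for some $\beta>0$. If $\beta>c_1m(z)/2$, then by (12) the points of $z+\delta P_z$ alone give $\sum e_i>1$, provided $C_2$ is large. So $\beta\le c_1m(z)/2$. With (11), we obtain
$$\|x_i-z\|<\kappa\ \ (i\in S),\qquad \frac1W\le\beta\le Cm(z),\qquad e_i\le\frac C{\lambda b_i}.\tag{13}$$

For almost every $\xi$, the set $S$ is locally constant, and $\nabla e_i=\nu_i(x_i-W^{-1}\sum_{j\in S}\nu_jx_j)$ for $i\in S$. Hence
$$\operatorname{div}V=\sum_{\{i,j\}\subset S}\frac{\nu_i\nu_j}W(x_i-x_j)\cdot(v_i-v_j).$$
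On $\Omega$, each pair in $S$ is either an honest link or a pair of anchors. The scalar product is at most $s_{ij}$ in the first case, by (3), and is zero in the second. Define
$$\omega_{ij}=\int_\Omega\mathbf 1_{\{i,j\in S\}}\frac{\nu_i\nu_j}W\,d\xi.$$

By (13), $S$ contains only anchors when $z$ is near the boundary of $\mathcal D$. So $V|_\Omega$ has compact support. Since $0\le2-a\cdot\xi\le4$ on $\Omega$, integration by parts gives
$$\int_\Omega a\cdot V=\int_\Omega(2-a\cdot\xi)\operatorname{div}V\le4\sum_{\mathcal E}\omega_{ij}s_{ij}.\tag{14}$$

*Proof of (5).* The image of $B(0,\sqrt\kappa)$ under $\nabla\psi$ contains $B_0=B(0,1-\kappa)$. For $\xi\in B_0$, each $j\in S$ has $\|x_j\|\le2\sqrt\kappa$. Thus $j\sim o$, $\|u_{oj}-a\|\le8\sqrt\kappa$, and $e_j\le C/\lambda$. By (3),
$$a\cdot V(\xi)\ge a\cdot v_o-16\sqrt\kappa\,U-\frac C\lambda\sum_{j\sim o}s_{oj}\qquad(\xi\in B_0).$$
Elsewhere $\|V\|\le U$. The bound on $\|\nabla\psi\|$ gives $|\Omega\setminus B_0|\le31\kappa|B_0|$. Insert these estimates in (14) and multiply the weights by $4/|B_0|$. Since $16\sqrt\kappa+31\kappa\le\epsilon$, this is (5).

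*Proof of (4).* Suppose $i\in S(\xi)$, where $\xi=\nabla\psi(z)\in\Omega$. For $h\in P_{x_i}$, convexity, (12) and (13) give
$$(\xi-\nabla\psi(x_i))\cdot h\le\Delta(x_i+h,x_i)+\Delta(x_i,z)\le Cm_i.$$
So these $\xi$ lie in a rectangle of area $Cm_i^2/b_i$. Using (13) again,
$$\omega_{ij}\le\frac{Cm_i}{\lambda^2b_i^3},\qquad\sum_j\omega_{ij}\le\frac{Cm_i}{\lambda b_i^2}.\tag{15}$$
We have $m/b^3=\max\{\mu,\mu^{-1/2}\}/\langle x\rangle\le5$, which proves the first bound in (4).

Next, $m^2/b^5\le(\sqrt L+\mu^2)/\langle x\rangle^2$. Multiply the two bounds in (15) and sum over the nodes, of which each unit square holds at most $C\lambda$. This gives
$$\sum_{\mathcal E}\omega_{ij}^2\le\frac C{\lambda^2}\int_{B(0,3D)}\frac{\sqrt L+\mu(x)^2}{\langle x\rangle^2}\,dx.$$
By (9) and Cauchy–Schwarz,
$$\mu(x)^2\le2+8\ell(x)\sum_{p:\,\|x-p\|\le M_p}\langle x-p\rangle^{-1}.$$
On $B(p,M_p)$, the functions $\ell(x)$ and $\langle x\rangle$ are constant up to bounded factors, and the average of $\langle x-p\rangle^{-1}$ is at most $2/M_p$. Inside the integral we may therefore replace $\langle x-p\rangle^{-1}$ by $C\ell(x)^{-6}$. Another use of (9) gives $\int\mu^2\langle x\rangle^{-2}\le CL$. The whole integral is thus $O(L^{3/2})$. ∎

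## Appendix C. Proofs of Theorems 4–6

### A. Definitions

Let $E=\sum_{\mathcal E}H(s_{ij})$. At a minimizer of $f_R$, define the *tensions* and the total pull of the bad apple by
$$t_{ij}=H'(\|y_i-y_j\|-d_{ij}),\qquad F=\sum_{j\in N_0}t_{0j}\le C\lambda R.$$
A link is *taut* if $t_{ij}>0$. For such a link put $\hat u_{ij}=(y_i-y_j)/\|y_i-y_j\|$. Stationarity says that
$$\sum_{\text{taut links}}t_{ij}\,\hat u_{ij}\cdot(\varphi_i-\varphi_j)=0\tag{16}$$
for every field $\varphi$ that vanishes at the anchors. A taut honest link satisfies the identity
$$\hat u_{ij}\cdot(v_i-v_j)=s_{ij}+\tfrac12d_{ij}\|\hat u_{ij}-u_{ij}\|^2.\tag{17}$$
Take $\varphi_0=0$ and $\varphi_i=v_i$ otherwise in (16). With (2), this gives
$$E\le\sum_{\mathcal E}t_{ij}\big(s_{ij}+\tfrac12d_{ij}\|\hat u_{ij}-u_{ij}\|^2\big)\le FU.\tag{18}$$

### B. Auxiliary lemmas

**Lemma 8.** *With high probability, $\sum_{\mathcal E}q_{ij}^2\le C\Gamma$.*

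*Proof.* Enlarge the sum to all ordered pairs of Poisson points within distance one. By the Mecke formula, its mean is at most
$$C\lambda^2L^{-2}\int_1^D\frac{d\rho}\rho\int_0^{2\pi}\frac{d\gamma}{(1+L\sin^2\gamma)^2}\le C\Gamma.$$
Only pairs sharing a point contribute to the variance. The variance is therefore at most $C\lambda^3L^{-4}\int_1^\infty\rho^{-3}d\rho=o(\Gamma^2)$. Apply Chebyshev's inequality. ∎

**Lemma 9.** *There is a constant $\eta>0$ with the following property, with high probability. Let $y$ minimize $f_{R,\tau}$, or let $y$ minimize $g_R$ and put $\tau=0$. Then either*
$$\lambda H_\tau(U)\le C(R+\tau)U,\tag{19}$$
*or some unit disc contains at least $\eta\lambda$ honest sensors with $\|v_j\|\ge\eta U$. In the second case there are nonnegative weights satisfying (4) such that*
$$U\le\sum_{\mathcal E}\omega_{ij}s_{ij},\tag{20}$$
*and consequently*
$$\Lambda U\le E+C\Lambda^2/\Gamma\qquad\text{for }0\le\Lambda\le c\lambda^2R.\tag{21}$$

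*Proof.* Assume $U>0$ and choose an honest sensor $o$ with $\|v_o\|=U$. Moving $y_o$ to $x_o$ cannot lower the cost. At most one link of $o$ is corrupted, and the loss is $(R+\tau)$-Lipschitz. Hence
$$\sum_{j\sim o}H_\tau(s_{oj})\le\sum_{j\sim o}H_\tau(\|v_j\|)+(R+\tau)U.$$

At least $c_2\lambda$ neighbors satisfy $u_{oj}\cdot v_o\ge U/2$. Let $J=\{j\sim o:\|v_j\|\ge\eta U\}$, with $\eta\le\min\{1/4,c_2/2\}$.

Suppose $|J|<\eta\lambda$. By (3), at least $c_2\lambda/2$ links of $o$ have $s_{oj}\ge U/4$. By (2), the left side above is at least $c_2\lambda H_\tau(U)/32$, while the sum on the right is at most $C\eta\lambda H_\tau(U)$. For small $\eta$ this gives (19).

Otherwise, apply Proposition 3 with $\epsilon=\eta/2$ to each $j\in J$, in the direction of $v_j$, and average over $J$. The middle term of (5) becomes a sum over at most $C\lambda^2$ links with weights at most $C\lambda^{-2}$. So the combined weights satisfy (4), and (20) follows after rescaling. Finally, apply the last inequality of (2) with $\omega=\Lambda\omega_{ij}$ to get (21). ∎

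For $\tau=0$ and $U>0$, (19) and (2) give $\lambda\min\{U,R\}\le CR$. Since $\lambda$ is large, the first alternative then means $U\le CR/\lambda$.

### C. Theorems

**Proof of Theorem 4, part 1.** In the second alternative of Lemma 9, use (18) and (21) with $\Lambda=2F$. This gives $U\le CF/\Gamma$. (If $F=0$, then $E=0$, and $U=0$ by (20).) So in all cases
$$U\le C\max\{R/\lambda,\ F/\Gamma\}\le C\lambda R/\Gamma.\tag{22}$$
This settles the case $\lambda R\le\Gamma$.

By (8) and Lemma 8, $E\le C\Gamma$. If $\lambda R>\Gamma$, then either $U\le CR/\lambda$, or (21) applies with $\Lambda=\Gamma$. Both give $U\le C$. ∎

We have also shown that $E\le C\min\{\lambda Rw,\Gamma\}$. By (2), it follows that
$$\sum_{\mathcal E}t_{ij}^2\le2E\le Cw^2\Gamma.\tag{23}$$

**Proof of Theorem 4, part 2.** Constants may depend on $\theta$. We use the notation of Appendix A and drop link indices where convenient.

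*Step 1: the bad apple pulls with force $F\ge cw\Gamma$.* At least $c\lambda$ nodes of $N_0$ have $\|x_j-y_0\|\ge1/2$. If $U\le1/10$, each has $t_{0j}\ge\min\{3/10,R\}$, so $F\ge c\lambda R$. If $U>1/10$, then (22) gives $F\ge c\Gamma$. Both cases prove the claim.

Since $F>0$, stationarity in $y_0$ places it in the convex hull of the $y_j$, $j\in N_0$. Hence $\|y_0\|\le C$.

*Step 2: tension reaches distant links.* Let $\mathcal M$ be the set of honest links with $D^\theta\le\rho<D^{\theta_3}$, and let $\mathcal O$ be the set with $\rho\ge D^{\theta_3}$. Apply (16) to $\varphi_i=\Phi(y_i-y_0)$, which vanishes at the anchors.

The links of the bad apple contribute exactly $F$. Links with $\rho<D^\theta$ contribute a nonnegative amount, since $z\mapsto z/\|z\|$ is monotone.

For a taut link in $\mathcal M\cup\mathcal O$, both $y_i-y_0$ and $y_j-y_0$ are within $C$ of $x_i$. Thus
$$\varphi_i-\varphi_j=(d+s)\nabla\Phi(x_i)\hat u+O(\rho^{-2}).$$
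The squared sine of the angle between $\hat u$ and $x_i$ is at least $\sigma^2/2-\|\hat u-u\|^2$. By (6),
$$\hat u\cdot(\varphi_i-\varphi_j)\ge d\Big(\frac{\alpha(\rho)\sigma^2}{2\rho}-|\alpha'(\rho)|\Big)-\frac C\rho\big(s+d\|\hat u-u\|^2\big)-\frac C{\rho^2}.$$

Multiply by $t$ and sum. By (18), (23) and Cauchy–Schwarz, the last two terms total at most
$$CD^{-\theta}\big(FU+\lambda w\sqrt\Gamma\big)\le CD^{-\theta}L^{3/4}F\le F/2.$$
On $\mathcal M$ we have $\alpha=1$ and $\alpha'=0$. On $\mathcal O$ we use (7). With Lemma 8,
$$F+\sum_{\mathcal M}\frac{t\,d\,\sigma^2}\rho\le C\sum_{\mathcal O}tq\le C\sqrt\Gamma\Big(\sum_{\mathcal O}t^2\Big)^{1/2}.$$
Step 1 and (23) now give
$$\sum_{\mathcal O}t^2\ge cw^2\Gamma,\qquad\sum_{\mathcal M}\frac{t\,d\,\sigma^2}\rho\le Cw\Gamma.\tag{24}$$

*Step 3: distant tension requires distant errors.* Let $\chi(r)$ equal $0$ for $r\le D^{\theta_1}$, equal $1$ for $r\ge D^{\theta_2}$, and be linear in $\log r$ in between. Put $\chi_i=\chi(\|x_i\|)$ and apply (16) to $\varphi_i=\chi_iv_i$. Write
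$$\varphi_i-\varphi_j=\chi_j(v_i-v_j)+(\chi_i-\chi_j)v_i.$$
The second term vanishes outside $\mathcal M$, and $|\chi_i-\chi_j|\le Cd/(\rho L)$. Using (17) and $s\ge t$,
$$cw^2\Gamma\le\sum_{\mathcal O}t^2\le C\sum_{\mathcal M}\frac{t\,d\,\|v_i\|}{\rho L}.$$

By (24) and $U\le Cw$, the links with $L\sigma^2>A$ contribute at most $Cw^2\Gamma/A$. Choose the constant $A$ large enough to absorb them. On the remaining links, $1/(\rho L)\le(1+A)q$. Cauchy–Schwarz and (23) then give
$$\sum_{\mathcal M}q_{ij}^2\|v_i\|^2\ge cw^2\Gamma.$$

By Lemma 8, for small $c_\theta$ the terms with $\|v_i\|<c_\theta w$ account for at most half of this lower bound. Every other sensor $i$ in the sum has $\|x_i\|\ge D^\theta$ and contributes at most $C\lambda w^2D^{-2\theta}L^{-2}$. The number of these sensors is therefore at least
$$c\lambda D^{2\theta}\sqrt L\ge4\lambda D^{2\theta}\ge n^\theta.\qquad∎$$

**Proof of Theorem 5.** We may assume the second alternative of Lemma 9. Put $r_{ij}=\big|\,\|y_i-y_j\|-d_{ij}\big|$ and $E'=\sum_{\mathcal E}H(r_{ij})\ge E$.

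For any vector $\bar v$, compare $y$ with the configuration that has the honest sensors at their true positions and the bad apple at $y_0-\bar v$. This gives
$$E'\le R\sum_{j\in N_0}\|v_j-\bar v\|.\tag{25}$$
Taking $\bar v=0$ yields $E'\le C\lambda RU$. Then (21), with $\Lambda$ a large constant times $\lambda R$, gives $U\le Cw$. It follows that $E'\le CR^2L^{3/2}\le\lambda^2R^2$.

We next use the standard patching proof of a discrete Korn inequality. For $k\in\frac1{10}\mathbb Z^2$, let $Q_k$ be the set of Poisson points in $B(k,1/2)$. Define
$$z_{ij}=(x_i-x_j)\cdot(v_i-v_j),\qquad\varepsilon_k=\lambda^{-2}\sum_{i,j\in Q_k}|z_{ij}|,\qquad Z^2=\sum_k\varepsilon_k^2.$$
We claim that there is an affine map $A_k$ with skew-symmetric linear part such that
$$\lambda^{-1}\sum_{i\in Q_k}\|v_i-A_k(x_i)\|\le C\varepsilon_k.\tag{26}$$

For $\|k\|>D+1$, take $A_k=0$. Otherwise, place three discs of radius $1/100$ at equally spaced points of the circle of radius $1/4$ about $k$, and pick a random node in each. These nodes form a uniformly nondegenerate triangle, which is infinitesimally rigid. So some such map $A$ agrees with $v$ at the vertices, up to $C$ times the sum of $|z|$ over the sides.

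Subtracting $A$ leaves every $z_{ij}$ unchanged, and the vectors from any $x_i$ to the vertices span the plane uniformly. Hence $\|v_i-A(x_i)\|$ is at most $C$ times the sum of $|z|$ over the six pairs among $i$ and the vertices. Summing over $i$ and averaging over the triangle proves (26).

Discs with neighboring centers overlap in two well-separated discs of radius $1/100$. So (26) shows that their maps differ by $O(\varepsilon_k+\varepsilon_{k'})$, both in value at $k$ and in gradient. Let $\tilde v$ be the piecewise affine interpolant of the values $A_k(k)$ on a regular triangulation of the lattice. On each triangle with vertex $k$, its gradient differs from the skew matrix $\nabla A_k$ by at most $C$ times the sum of $\varepsilon$ over the vertices.

For compactly supported fields, integration by parts gives Korn's inequality $\int\|\nabla\tilde v\|^2\le2\int\|\operatorname{sym}\nabla\tilde v\|^2$. Therefore
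$$\int\|\nabla\tilde v\|^2+\sum_k\|\nabla A_k\|^2\le CZ^2.\tag{27}$$

Expanding $\|y_i-y_j\|^2$ gives $|z_{ij}|\le Cr_{ij}+U\|v_i-v_j\|$. Also, $r\le\sqrt{2H(r)}+2H(r)/R$ for $r\ge0$. Let $E_k'\le\lambda^2R^2$ be the part of $E'$ that comes from links inside $Q_k$. Cauchy–Schwarz and (26) give
$$\varepsilon_k\le C\sqrt{E_k'}/\lambda+CU\big(\|\nabla A_k\|+\varepsilon_k\big).$$
Square, sum over $k$, and use (27). Since $U\le Cw$ is small, we obtain $Z\le C\sqrt{E'}/\lambda$.

Now take $\bar v=\tilde v(0)$ in (25). By (26) and (27), $E'\le C\lambda RZ$. Hence $Z\le CR/\lambda$.

A function on $\mathbb Z^2$ supported in a square of side $N\ge2$ has squared maximum at most $C\log N$ times its Dirichlet energy. This is the effective resistance bound for the planar lattice [17, Ch. 2]. Thus $\max\|\tilde v\|\le C\sqrt L\,Z$.

By (26) and (27), the errors of the honest sensors in any unit disc sum to at most $C\lambda\sqrt L\,Z$. By Lemma 9, in some unit disc they sum to at least $\eta^2\lambda U$. Therefore $U\le CR\sqrt L/\lambda$. ∎

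**Proof of Theorem 6.** Return all honest sensors to their true positions while keeping $y_0$ fixed. This cannot lower the cost, so
$$\tau\sum_{\mathcal E}s_{ij}\le C\lambda(R+\tau)U.$$
In the second alternative of Lemma 9, (4) and (20) give $U\le C\lambda^{-2}\sum_{\mathcal E}s_{ij}$. Hence
$$\lambda\tau U\le C(R+\tau)U.$$
In the first alternative, the same inequality follows directly from (19). It forces $U=0$ once $\lambda$ and $\lambda\tau/R$ exceed a large constant.

For the converse, suppose the ranges are short and a minimizer has $U=0$. At least $c\lambda$ nodes of $N_0$ are at distance $1/2$ or more from $y_0$. Move each of them toward $y_0$ by a small amount $h>0$. The cost of the corrupted links falls by at least $c\lambda Rh$, and the cost of the honest links rises by at most $C\lambda^2(\tau h+h^2)$. If $\lambda\tau/R$ is below a small constant, this contradicts minimality as $h\to0$. ∎
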